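# Sharp Penalty Conditions for Dynamic Optimization Flow Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study the discounted flow control problem of Imer and Başar, in which concave source utilities are traded against convex penalties on finite buffers in a deterministic network without delays. Their main theorem gives a condition under which it is optimal to empty all buffers at once. We show that this condition fails when buffers can overflow, and replace it by two inequalities per link that cover buffers of any size. The inequalities involve only the link and its sources, and they are the weakest possible conditions of this kind. When only the first one holds, or overflow is forbidden, we show that the optimal policy is a descent method for the dual of the static problem, and determine exactly when it empties the buffers in the long run. Without the first inequality, deciding whether immediate emptying is optimal is coNP-hard.**

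## I. Introduction

In utility-based flow control, the operating point of a network is chosen to maximize total source utility under capacity constraints, and link prices steer the sources towards it [1], [2], [3]. This static formulation places no value on the transient, or on the backlog that accumulates along the way.

Imer and Başar [4] addressed this by making the buffers the state of a discounted optimal control problem. Their Theorem 3.1 asserts that if the buffers are small, and the marginal penalty on an empty buffer exceeds every marginal utility, then the optimal rates solve the static problem with each capacity reduced by its backlog. Later work has considered finite-horizon utility maximization with delivery contracts [5], time-average utility with finite buffers [6], and the inverse question of which functionals the standard algorithms optimize [7]. We know of no work that sharpens the theorem of [4], or that treats its problem for weaker penalties.

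In this paper we do both, in the same deterministic, delay-free model. We first observe that the theorem of [4] is valid only if overflow is excluded. We then give two conditions on each link, for buffers of any size. The first makes overflow unprofitable, and the two together make it optimal to drain every buffer at full speed. Neither can be relaxed, since a link that violates one of them can be placed in a three-link network where the conclusion fails. For a fixed network with small buffers and no overflow, we also give a necessary and sufficient condition in terms of prices.

Next, we drop the second condition. As long as overflow is unprofitable or forbidden, the optimal rates converge to the static optimum for every penalty weight and discount factor. We obtain an explicit rate for the dual objective, the exact condition for the buffers to empty, and a condition for this to happen in finite time. If nothing is assumed about overflow, the problem is computationally hard.

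Several of our tools are borrowed. Lemma 3.2 is a form of the exchange property of discrete convex analysis [8]. That separable discounted problems can be stable at every discount rate goes back to Scheinkman [9]. Rossi, Savaré, Segatti and Stefanelli [10] show, in continuous time, that the minimizers of a related discounted functional form a gradient flow of its value function. Our price estimates follow the analysis of Bregman proximal methods in [11], and the geometric rate uses an error bound in the manner of [12].

Section II sets up the problem and gives the counterexample. The two main theorems are proved in Section III. Section IV discusses their consequences and proves the hardness result, and Section V lists what remains open.

## II. The Optimal Control Problem

A finite set $\mathcal S$ of sources shares a finite set $\mathcal L$ of links. Link $l$ has capacity $c_l$, buffer size $B_l>0$, and a nonempty set $\mathcal S_l$ of users. Source $s$ sends at a rate $x_s\in[m_s,M_s]$, where $0\le m_s<M_s<\infty$. We write $A$ for the routing matrix, so that $A_lx=\sum_{s\in\mathcal S_l}x_s$ is the load on link $l$. The rates lie in the box $\mathcal X=[m,M]$ and the backlogs in the box $\mathcal B=[0,B]$. Inequalities, minima $\wedge$ and positive parts of vectors are componentwise. Derivatives are right derivatives unless stated otherwise.

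The backlog obeys

$$b(t+1)=[\,b(t)+Ax(t)-c\,]_0^B, \tag{1}$$

where the bracket is the projection onto $\mathcal B$. For a discount factor $0<\alpha<1$, the rates are chosen to maximize

$$\sum_{t=0}^\infty\alpha^t\big[U(x(t))-P(b(t+1))\big], \tag{2}$$

with $U(x)=\sum_sU_s(x_s)$ and $P(b)=\sum_lP_l(b_l)$. Each $U_s$ is continuous, increasing and strictly concave. Each $P_l=\beta_lp_l$ is continuous, increasing and strictly convex, with $P_l(0)=0$. We put $\pi_l=P_l'(0)\ge0$. We assume that the drain rate $d=c-Am$ is positive at every link, and set $\Delta_l=\min\{B_l,d_l\}$.

The reward per stage is bounded. Hence [13] the optimal value $J^*$ is the unique bounded solution of Bellman's equation

$$J(b)=\max_{x\in\mathcal X}\{U(x)-P(z)+\alpha J(z)\},\qquad z=[b+Ax-c]_0^B, \tag{3}$$

and a stationary policy is optimal exactly when it attains the maximum at every state.

Link $l$ *overflows* if $b_l+A_lx-c_l>B_l$. A control is *lossless* if no link overflows. The control $x=m$ is always lossless. We denote by $V$ the optimal value of (2) over lossless controls. The same facts about Bellman's equation apply to $V$, with the maximum restricted to such controls.

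The static problem with capacities $y$ has the value

$$F(y)=\max\{U(x):x\in\mathcal X,\ Ax\le y\},$$

with $F(y)=-\infty$ unless $y\ge Am$. Its unique solution is written $\hat x(y)$, and $x^*=\hat x(c)$. The function $F$ is concave and nondecreasing. Its superdifferential $\partial F(y)$ is the set of optimal link prices. For link $l$ in isolation we define

$$F_l(y)=\max\Big\{\sum_{s\in\mathcal S_l}U_s(x_s):x\in\mathcal X,\ A_lx\le y\Big\},\qquad y\ge A_lm,$$

so that $F_l(\infty)=\sum_{s\in\mathcal S_l}U_s(M_s)$.

The discounted penalty paid while a backlog $z$ drains at full speed is

$$Q_l(z)=\sum_{t\ge0}\alpha^tP_l\big((z-td_l)^+\big).$$

This function is convex, its increments are at least those of $P_l$, and it equals $P_l$ for $z\le d_l$. The sum $Q(z)=\sum_lQ_l(z_l)$ satisfies $Q(z)=P(z)+\alpha Q((z-d)^+)$.

The *draining policy* is $u^+(b)=\hat x(c-(b\wedge d))$. It is lossless, moves the state to $(b-d)^+$, and has the value

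$$J^+(b)=\sum_{t\ge0}\alpha^tF\big(c-((b-td)^+\wedge d)\big)-Q((b-d)^+).$$

If $B\le d$, it empties all buffers in one step, and

$$J^+(b)=F(c-b)+\frac{\alpha}{1-\alpha}F(c). \tag{4}$$

Theorem 3.1 of [4] asserts that $J^*=J^+$ if $B\le d$, the weights $\beta_l$ are equal, and

$$\pi_l\ge U_s'(m_s)\qquad\text{for all } l \text{ and all } s\in\mathcal S_l. \tag{5}$$

The condition printed in [4] indexes the penalty by a source, and (5) is our reading of it. The following example does not depend on the reading.

**Example 2.1:** Take one link and one source, with $c=2$, $B=1$, $[m,M]=[1,20]$, $U(x)=\ln x$ and $P(b)=b+b^2$. Then $B\le d$ and (5) holds. From the empty state, $u^+$ earns $\ln2<0.7$ per stage. Sending $x=20$ at all times earns $\ln20-2>0.99$ per stage. Thus $u^+$ is not optimal for any $\alpha$.

The reason is that the penalty stops growing once a buffer is full. The proof in [4] divides by a sum over those congested links of a route that do not overflow, and there may be no such link.

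## III. Solution of Bellman's Equation

We begin with the lossless problem. Define $G=P-\alpha V$.

**Lemma 3.1 (Structure):** *$V$ is continuous, concave and nonincreasing, $G$ is strictly convex, and*

$$G(z)-G(z')\ge Q(z)-Q(z')\qquad\text{whenever } z'\le z. \tag{6}$$

*Moreover,*

$$V(b)=\max_{z\in\mathcal B}\{F(c-b+z)-G(z)\}, \tag{7}$$

*with a unique maximizer $\Phi(b)$. The only optimal lossless policy is*

$$u^\circ(b)=\hat x(c-b+\Phi(b)),$$

*and it moves the state from $b$ to $\Phi(b)$.*

*Proof:* Let $\mathcal C$ be the set of continuous concave functions $v$ on $\mathcal B$ for which $v(b)+Q((b-d)^+)$ is nonincreasing. This set contains $-Q((b-d)^+)$, it is closed under uniform limits, and its members are nonincreasing. For $v\in\mathcal C$, the function

$$P-\alpha v-Q=-\alpha\big[v+Q((\cdot-d)^+)\big] \tag{8}$$

is nondecreasing. Put

$$Tv(b)=\max_{z\in\mathcal B}\{F(c-b+z)-P(z)+\alpha v(z)\}.$$

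Then $Tv$ is concave and upper semicontinuous on a box, and hence continuous [14, Thm. 10.2].

Let $b'\le b$, and let $z$ attain $Tv(b)$. Necessarily $z\ge(b-d)^+$. Set

$$z'=z-(b-d)^++(b'-d)^+.$$

Then $0\le z'\le z$ and $c-b'+z'\ge c-b+z$. Using $z'$ as a candidate at $b'$, and then (8) and the convexity of each $Q_l$, we obtain

$$Tv(b')-Tv(b)\ge Q(z)-Q(z')\ge Q((b-d)^+)-Q((b'-d)^+).$$

So $T$ maps $\mathcal C$ into itself. It is a contraction in the supremum norm, and therefore has a fixed point $v\in\mathcal C$.

The maximization defining $Tv(b)$ can be taken over all pairs $(x,z)\in\mathcal X\times\mathcal B$ with $Ax\le c-b+z$. Such a $z$ exists precisely when $x$ is lossless. Since $P-\alpha v$ is strictly increasing, the best $z$ for a given $x$ is then $(b+Ax-c)^+$. Hence $v=Tv$ is Bellman's equation for the lossless problem, and $v=V$. Now (6) follows from (8). Uniqueness follows from the strict convexity of $G$ and the strict concavity of $U$. □

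The next lemma says that shedding load from a link never costs more than it would if the link stood alone.

**Lemma 3.2 (Exchange):** *Let $x\in\mathcal X$ and $A_lm\le y\le A_lx$. There is $x'\in\mathcal X$ with $x'\le x$, $A_lx'=y$, and*

$$U(x)-U(x')\le F_l(A_lx)-F_l(y).$$

*Proof:* Let $w$ attain $F_l(y)$, with $w_s=x_s$ for $s\notin\mathcal S_l$. Since $A_l(x\wedge w)\le y\le A_lx$, some point $x'$ on the segment from $x\wedge w$ to $x$ has $A_lx'=y$. Put $x''=x+w-x'$.

Both $x_s'$ and $x_s''$ lie between $x_s$ and $w_s$, and their sum is $x_s+w_s$. Concavity gives $U(x')+U(x'')\ge U(x)+U(w)$. Also $A_lx''\le A_lx$, and $x''$ agrees with $w$ outside $\mathcal S_l$. Thus

$$U(x)-U(x')\le U(x'')-U(w)\le F_l(A_lx)-F_l(y).\qquad\square$$

We can now state our two conditions on a link $l$:

$$Q_l(B_l)-Q_l(B_l-\delta)\ge F_l(\infty)-F_l(c_l-\delta)\quad\text{for some }\delta\in[0,\Delta_l], \tag{C1}$$

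$$\pi_l\ge F_l'(c_l-\Delta_l). \tag{C2}$$

They depend only on $\alpha$ and on the data of the link and of its sources.

**Theorem 3.1:**

*(i) If every link satisfies (C1), then $J^*=V$, and $u^\circ$ is optimal for (1)–(2).*

*(ii) If link $l$ satisfies (C2), then $\Phi_l(b)=(b_l-d_l)^+$ for all $b$. Consequently, if every link satisfies (C1) and (C2), then $J^*=J^+$ and $u^+$ is optimal.*

*(iii) Fix $\alpha$ and a link, together with its sources, that violates (C1) or (C2). One can add a source that does not use this link, and two links that satisfy both conditions, so that $u^+$ is not optimal in the resulting network. If (C1) is violated, one can arrange that $J^*\ne V$. If (C2) is violated, one can arrange that $V\ne J^+$.*

*(iv) Let $B\le d$. Then $V=J^+$ if and only if for every $b\in\mathcal B$ there are $\lambda\in\partial F(c-b)$ and $\mu\in\partial F(c)$ with*

$$\lambda\le\pi+\alpha\mu. \tag{9}$$

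*Proof:* (i) Fix $b$, and let $\Psi(x)=U(x)-G([b+Ax-c]_0^B)$. Suppose that link $l$ overflows under $x$. Take $\delta$ from (C1), and set $y=c_l-b_l+B_l-\delta$. Then

$$A_lm\le c_l-\delta\le y<A_lx.$$

Let $x'$ be given by Lemma 3.2, and let $z,z'$ be the next states under $x,x'$. We have $z'\le z$, $z_l=B_l$ and $z_l'=B_l-\delta$. By (C1) and (6),

$$U(x)-U(x')\le F_l(\infty)-F_l(c_l-\delta)\le Q_l(z_l)-Q_l(z_l')\le G(z)-G(z').$$

So $\Psi(x')\ge\Psi(x)$. Link $l$ does not overflow under $x'$, and no new overflow is created, because $x'\le x$. Repeating this step at most once per link, we reach a lossless control that is at least as good as $x$. Hence $V$ solves (3), and $u^\circ$ attains the maximum.

(ii) Let $x=u^\circ(b)$ and $z=\Phi(b)$. We always have $z_l\ge(b_l-d_l)^+$. Suppose that the inequality is strict. Put $y=c_l-\min\{b_l,d_l\}$, so that $y\ge c_l-\Delta_l$ and

$$A_lx-y=z_l-(b_l-d_l)^+>0.$$

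Lemma 3.2 gives a lossless control $x'$ whose next state satisfies $z'\le z$ and $z_l'=(b_l-d_l)^+$. By the concavity of $F_l$, (C2), the strict convexity of $P_l$, and (6),

$$U(x)-U(x')\le\pi_l(z_l-z_l')<P_l(z_l)-P_l(z_l')\le G(z)-G(z').$$

This contradicts the optimality of $x$. If (C2) holds at all links, it follows that $u^\circ=u^+$, and (i) gives the last assertion.

(iii) Let $l$ be the given link, let $R=\sum_{s\in\mathcal S_l}(M_s-m_s)$, and let $\kappa>0$. Add a source $0$ with rate range $[0,R]$ and utility $U_0(\xi)=2\kappa R\ln(1+\xi/R)$, whose slope lies in $[\kappa,2\kappa]$. Add two links:

- link $j$, used only by source $0$, with $c_j=B_j=R$;
- link $k$, used by source $0$ and all of $\mathcal S_l$, with $c_k=\sum_{s\in\mathcal S_l}M_s$ and $B_k=R/2$.

Here $d_j=d_k=R$. At both new links the right side of (C2) is finite. We can therefore give them penalties, such as large multiples of $z+z^2$, that satisfy (C1), (C2) and $\pi_j,\pi_k\ge2\kappa$.

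Start from $b_j=R$, $b_k=0$ and a backlog $b_l$ to be chosen below. Define

$$h(y)=F_l(y)-Q_l\big([b_l+y-c_l]_0^{B_l}\big),\qquad K=\frac{\alpha}{1-\alpha}\Big(U_0(R)+\sum_{s\in\mathcal S_l}U_s(m_s)\Big).$$

For $y\ge A_lm$, consider the following control sequence. At time $0$, source $0$ is silent and the other sources attain $F_l(y)$. Afterwards, $x_0=R$ and $x_s=m_s$ for $s\in\mathcal S_l$. Buffers $j$ and $k$ are empty from time $1$ on, so this sequence earns at least

$$h(y)+K. \tag{10}$$

Conversely, consider any lossless sequence, and let $y$ be its load on link $l$ at time $0$. Since $b_j(1)=x_0(0)$ and $\pi_j\ge2\kappa$, we have $U_0(x_0(0))\le P_j(b_j(1))$. At each time $t\ge1$,

$$b_k(t+1)\ge\sum_{s\in\mathcal S_l}(x_s(t)-m_s)+x_0(t)-R.$$

Together with $U_0(\xi)\le U_0(R)-\kappa(R-\xi)$ and $P_k(z)\ge\kappa z$, this gives

$$U_0(x_0(t))-P_k(b_k(t+1))\le U_0(R)-\kappa\sum_{s\in\mathcal S_l}(x_s(t)-m_s).$$

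Finally, the discounted penalties at link $l$ total at least $Q_l(b_l(1))$. The sequence therefore earns at most

$$h(y)+K+\omega(\kappa), \tag{11}$$

where

$$\omega(\kappa)=\frac{\alpha}{1-\alpha}\sum_{s\in\mathcal S_l}\max_{m_s\le\xi\le M_s}\{U_s(\xi)-U_s(m_s)-\kappa(\xi-m_s)\}.$$

By continuity of the utilities, $\omega(\kappa)\to0$ as $\kappa\to\infty$. The function $h$ does not depend on $\kappa$.

Suppose that (C1) fails, and take $b_l=B_l$. A lossless first step has $y\le c_l$. On $[A_lm,c_l]$, the maximum of $h$ is

$$\max_{0\le\delta\le\Delta_l}\{F_l(c_l-\delta)-Q_l(B_l-\delta)\}.$$

This is strictly less than $F_l(\infty)-Q_l(B_l)$, which is the value of $h(y)$ for large $y$. For large $\kappa$, (10) and (11) give $J^*>V\ge J^+$ at this state.

Suppose that (C2) fails, and take $b_l=\Delta_l$. The first load under $u^+$ is at most $c_l-\Delta_l$, so its $h$-value is at most $F_l(c_l-\Delta_l)$. For small $\epsilon>0$,

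$$h(c_l-\Delta_l+\epsilon)=F_l(c_l-\Delta_l+\epsilon)-P_l(\epsilon)>F_l(c_l-\Delta_l),$$

and the corresponding sequence in (10) is lossless. For large $\kappa$ we get $V>J^+$ at this state.

(iv) We have $V=J^+$ if and only if $TJ^+=J^+$. By (4), this holds if and only if, for each $b$, the point $z=0$ maximizes the concave function

$$F(c-b+z)-P(z)+\alpha F(c-z)$$

over $\mathcal B$. Extend $P$ by $+\infty$ outside $\mathcal B$. Its subdifferential at $0$ is then $\{\nu:\nu\le\pi\}$. Since $B\le d$, every interior point of $\mathcal B$ is interior to the domains of all three terms. The subdifferential of the sum is therefore the sum of the subdifferentials [14, Thm. 23.8], and the optimality condition at $z=0$ is (9). □

We now turn to the policy $u^\circ$ when (C2) is not assumed. For $\lambda\ge0$, the dual function of the static problem is

$$D(\lambda)=\max_{x\in\mathcal X}\{U(x)+\lambda\cdot(c-Ax)\}=\sup_y\{F(y)+\lambda\cdot(c-y)\}. \tag{12}$$

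The supremum is attained at $y$ exactly when $\lambda\in\partial F(y)$, and in that case $\hat x(y)$ attains the maximum. Because $d>0$, the set $\Lambda=\partial F(c)$ is nonempty and compact. It is the set of minimizers of $D$, and the minimum is $F(c)$. The bound $D(\lambda)\ge U(m)+\lambda\cdot d$ shows that $D$ has bounded sublevel sets. We do not assume that $\Lambda$ is a single point.

For $\mu\in\Lambda$, let $b^\mu$ be the unique minimizer over $\mathcal B$ of $\tilde P(z)=P(z)-(1-\alpha)\mu\cdot z$. Note that $b_l^\mu=0$ if and only if $(1-\alpha)\mu_l\le\pi_l$. Define

$$E_\mu(z)=\tilde P(z)-\tilde P(b^\mu),\qquad \Gamma_\mu(z)=G(z)-G(b^\mu)-\mu\cdot(z-b^\mu).$$

**Lemma 3.3 (Bounds):** *For each $\mu\in\Lambda$, we have $E_\mu\le\Gamma_\mu\le E_\mu/(1-\alpha)$ on $\mathcal B$.*

*Proof:* With $\tilde V(b)=V(b)+\mu\cdot b$, equation (7) becomes

$$\tilde V(b)=\max_{z\in\mathcal B}\big\{[F(c-b+z)-\mu\cdot(z-b)]-\tilde P(z)+\alpha\tilde V(z)\big\}.$$

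The square bracket is at most $F(c)$, with equality at $z=b$. Taking $z=b$ for a lower bound, and maximizing over $b$ for an upper bound, we find

$$F(c)-\tilde P(b)\le(1-\alpha)\tilde V(b)\le F(c)-\tilde P(b^\mu).$$

The two bounds agree at $b^\mu$. Hence $0\le\tilde V(b^\mu)-\tilde V(b)\le E_\mu(b)/(1-\alpha)$. It remains to observe that $\Gamma_\mu(b)=E_\mu(b)+\alpha[\tilde V(b^\mu)-\tilde V(b)]$. □

**Lemma 3.4 (Prices):** *Let $(b(t),x(t))$ be a trajectory of $u^\circ$. There are prices $\lambda(t)\ge0$ such that $x(t)$ attains the maximum in $D(\lambda(t))$, and the gap $e(t)=D(\lambda(t))-F(c)$ is nonincreasing. For every $\mu\in\Lambda$,*

$$0\le e(t)\le\Gamma_\mu(b(t))-\Gamma_\mu(b(t+1)), \tag{13}$$

$$\Gamma_\mu(b(t+1))\le(\lambda(t)-\mu)\cdot(b(t+1)-b^\mu). \tag{14}$$

*Proof:* Put $v=b(t)-b(t+1)$, and extend $G$ by $+\infty$ outside $\mathcal B$. The interiors of the domains of the two terms in (7) meet, since $b-d<B$. By the sum rule used above, there is

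$$\lambda(t)\in\partial F(c-v)\cap\partial G(b(t+1)).$$

By (12), $x(t)=\hat x(c-v)$ attains the maximum in $D(\lambda(t))$, and

$$D(\lambda(t))-D(\nu)\le(\lambda(t)-\nu)\cdot v\qquad\text{for all }\nu\ge0. \tag{15}$$

For $t\ge1$, take $\nu=\lambda(t-1)\in\partial G(b(t))$. The right side of (15) is nonpositive, because $\partial G$ is monotone. Thus $e(t)\le e(t-1)$.

Taking $\nu=\mu$ in (15), and using $\lambda(t)\cdot v\le G(b(t))-G(b(t+1))$, gives (13). Inequality (14) is the subgradient inequality for $G$ between $b(t+1)$ and $b^\mu$. □

**Theorem 3.2:** *Consider a trajectory of $u^\circ$, which is optimal in the lossless problem, and also in (1)–(2) if every link satisfies (C1). Let $C=\inf_{\mu\in\Lambda}E_\mu(b(0))/(1-\alpha)$.*

*(i) The dual gap is nonincreasing and satisfies $e(t)\le C/(t+1)$. The rates converge to $x^*$. If $U$ is strongly concave with modulus $\rho$, then*

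$$\|x(t)-x^*\|^2\le\frac{2C}{\rho(t+1)}.$$

*(ii) The backlog converges to $b^\mu$ for some $\mu\in\Lambda$, and each $b^\mu$ is a rest point. In particular, $b(t)\to0$ from every initial state if and only if*

$$(1-\alpha)\mu\le\pi\qquad\text{for all }\mu\in\Lambda. \tag{16}$$

*(iii) If (16) holds strictly in every component, there is an $N$, independent of $b(0)$, such that $b(t)=0$ and $x(t)=x^*$ for all $t\ge N$.*

*(iv) If each $U_s$ is strongly concave with a Lipschitz derivative, and each $P_l$ is strongly convex, then $x(t)$ and $b(t)$ converge geometrically.*

*Proof:* (i) Sum (13), and use the monotonicity of $e$ and Lemma 3.3. This gives

$$(t+1)e(t)\le\Gamma_\mu(b(0))\le E_\mu(b(0))/(1-\alpha).$$

So $\lambda(t)$ is bounded, and all its limit points lie in $\Lambda$. The maximizing rate vector in (12) is unique, depends continuously on $\lambda$, and equals $x^*$ on $\Lambda$. Hence $x(t)\to x^*$.

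The objective $U(x)+\lambda(t)\cdot(c-Ax)$ is maximized at $x(t)$, and is at least $F(c)$ at $x^*$. Under strong concavity, it follows that

$$\tfrac\rho2\|x(t)-x^*\|^2\le e(t). \tag{17}$$

(ii) Let $\mu$ be a limit point of $\lambda(t)$. By (14), $\Gamma_\mu(b(t+1))\to0$ along a subsequence. By (13), this quantity is nonincreasing, so it tends to zero along the whole sequence. Lemma 3.3 gives $E_\mu(b(t))\to0$, and therefore $b(t)\to b^\mu$.

If $b(0)=b^\mu$ for some $\mu\in\Lambda$, then (13) and Lemma 3.3 force $b(t)=b^\mu$ for all $t$. Condition (16) says precisely that every $b^\mu$ is zero.

(iii) Let $\epsilon>0$ be the minimum of $\pi_l-(1-\alpha)\mu_l$ over $l\in\mathcal L$ and $\mu\in\Lambda$. Then $b^\mu=0$ and $E_\mu(z)\ge\epsilon\|z\|_1$. By Lemma 3.3 and (14),

$$\epsilon\|b(t+1)\|_1\le\|\lambda(t)-\mu\|_\infty\,\|b(t+1)\|_1\qquad\text{for all }\mu\in\Lambda.$$

Thus $b(t+1)=0$ whenever $\lambda(t)$ is at distance less than $\epsilon$ from $\Lambda$ in the maximum norm.

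Let $\eta$ be the infimum of $D-F(c)$ over all other $\lambda\ge0$. It is positive, since $D$ is continuous with bounded sublevel sets. Let $\bar C<\infty$ be the supremum of $C$ over initial states. By (i), $b(t)=0$ for $t\ge N=\lfloor\bar C/\eta\rfloor+1$. For these $t$ we also have $x(t)=\hat x(c)=x^*$.

(iv) We first bound the distance from $\lambda(t)$ to $\Lambda$. With $q=A^T\lambda$, write

$$D(\lambda)-F(c)=\sum_sg_s(q_s)+\lambda\cdot(c-Ax^*),$$

$$g_s(q_s)=\max_{m_s\le\xi\le M_s}\{U_s(\xi)-U_s(x_s^*)-q_s(\xi-x_s^*)\}.$$

All terms are nonnegative. The zero set $I_s$ of $g_s$ is the point $U_s'(x_s^*)$ if $x_s^*$ is interior, and a closed half-line ending at that point otherwise. Therefore $\Lambda$ is the polyhedron

$$\{\lambda\ge0:\ q_s\in I_s\text{ for all }s,\ \ \lambda\cdot(c-Ax^*)\le0\}.$$

Let $H$ be a Lipschitz constant of the $U_s'$, and let $r=\operatorname{dist}(q_s,I_s)>0$. One can move $\xi$ away from $x_s^*$ in the improving direction by any amount up to some $a>0$ that does not depend on $q_s$. Hence

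$$g_s(q_s)\ge\max_{0\le u\le a}(ru-Hu^2/2)\ge\min\{r^2/(2H),\ ra/2\}.$$

On a bounded set of prices, both $\operatorname{dist}(q_s,I_s)^2$ and $(\lambda\cdot(c-Ax^*))^2$ are thus at most a constant times $D(\lambda)-F(c)$. By Hoffman's theorem [15], the distance to a nonempty polyhedron is at most a constant times the total violation of its defining inequalities. Since $\lambda(t)$ is bounded, there is $K_1$ with

$$\operatorname{dist}(\lambda(t),\Lambda)^2\le K_1e(t)\qquad\text{for all }t.$$

Now let $\sigma$ be a modulus of strong convexity of $P$. Lemma 3.3 gives $\Gamma_\mu(z)\ge\frac\sigma2\|z-b^\mu\|^2$, and (14) then gives

$$\Gamma_\mu(b(t+1))\le\tfrac2\sigma\|\lambda(t)-\mu\|^2.$$

Put $W(t)=\inf_{\mu\in\Lambda}\Gamma_\mu(b(t))$ and $K_2=2K_1/\sigma$. Using (13),

$$W(t+1)\le K_2e(t)\le K_2\,[W(t)-W(t+1)].$$

So $W(t+1)\le\frac{K_2}{1+K_2}W(t)$. Since $e(t)\le W(t)$, (17) shows that the rates converge geometrically.

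Finally, for every $\mu\in\Lambda$ and $t'\ge t$, we have $\frac\sigma2\|b(t')-b^\mu\|^2\le\Gamma_\mu(b(t))$. The triangle inequality yields $\|b(t)-\lim b\|^2\le8W(t)/\sigma$. □

## IV. Implications and Computational Limits

Consider first the setting of [4], where $B\le d$ and $p_l'(0)>0$. Then $Q_l=P_l$. Under (C2), the function $F_l(c_l-\delta)-P_l(B_l-\delta)$ is nondecreasing on $[0,B_l]$, so (C1) need only be tested at $\delta=B_l$. The two conditions together become

$$\beta_l\ge\max\left\{\frac{F_l'(c_l-B_l)}{p_l'(0)},\ \frac{F_l(\infty)-F_l(c_l-B_l)}{p_l(B_l)}\right\}. \tag{18}$$

By Theorem 3.1, this is the smallest weight that link $l$ can choose from its own data and still be safe in every network. It does not depend on $\alpha$. The second term is the one missing in Example 2.1.

Since $F_l'\le\max_{s\in\mathcal S_l}U_s'(m_s)$, condition (5) implies (C2). The theorem of [4] is therefore recovered when overflow is forbidden. The first term of (18) can be much smaller than (5) requires, and it is finite whenever $B_l<d_l$, even if $U_s'(m_s)=\infty$.

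To see the size of the gain, take a lossless link with $n$ sources of utility $\ln x$, where $nm<c-B$ and $c<nM$. The last column below uses $c=100$, $n=B=10$, $m=0.01$ and $\alpha=0.99$.

| Conclusion | Requirement on $\pi$ | Threshold |
|---|---|---|
| Empties in one step, by (5) | $\pi\ge1/m$ | $100$ |
| Empties in one step, by (C2) | $\pi\ge n/(c-B)$ | $0.111$ |
| Empties in one step, exactly, by (9) | $\pi\ge n/(c-B)-\alpha n/c$ | $0.0121$ |
| Empties in finite time, by Theorem 3.2 | $\pi>(1-\alpha)n/c$ | $0.001$ |

Condition (C1) is mild for large buffers. If $p_l$ is defined on $[0,\infty)$ with $p_l'(z)\to\infty$, the choice $\delta=d_l$ satisfies (C1) for any given $\beta_l>0$ once $B_l$ is large enough. Theorem 3.2 then applies to the original dynamics (1). The weights determine the transient and the standing backlog, while the limiting rates are always $x^*$.

Emptying in the long run also has a sharp local test. For $\mu\in\Lambda$, the $l$th unit vector $\mathbf e_l$ and small $\epsilon>0$, Lemma 3.2 applied to $x^*$ gives

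$$\epsilon\mu_l\le F(c)-F(c-\epsilon\mathbf e_l)\le F_l(c_l)-F_l(c_l-\epsilon).$$

So $\mu_l$ is at most the left derivative $F_l'(c_l^-)$, and this value belongs to $\Lambda$ when the link stands alone. By Theorem 3.2(ii), $u^\circ$ drives $b_l(t)$ to zero in every network and from every state if and only if $\pi_l\ge(1-\alpha)F_l'(c_l^-)$.

One may ask for an exact test for a given network, like (9), that also accounts for overflow. Our last result shows that no such test runs in polynomial time unless P = NP.

**Proposition 4.1:** *Fix $\alpha$. For problem (1)–(2), it is coNP-hard to decide whether $u^+$ is optimal, and NP-hard to approximate $J^*(0)$ within any constant factor. This holds even with quadratic utilities and penalties that satisfy $B\le d$ and (5).*

*Proof:* We reduce from the NP-complete problem of deciding whether a graph on $n$ vertices has an independent set of size $k$, where $1\le k\le n$ [16]. Let $0<\eta\le1/(40n)$ be rational. Each vertex $v$ is a source with rate in $[0,1]$ and utility $5x-x^2$. Every buffer has size $\eta$ and penalty $P_l(z)=\frac{w_l}{2}(z/\eta+z^2/\eta^2)$, so a full buffer costs $w_l$. The links are:

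- a hub used by all sources, with capacity $\eta$ and $w_l=k-\frac12$;
- a private link for each vertex, with capacity $\eta$ and $w_l=3$;
- a link for each edge, used by its two endpoints, with capacity $1$ and $w_l=4n$.

Then $B\le d$ and $\pi_l\ge10n>5$, so (5) holds. Also $0<J^+(0)\le5\eta/(1-\alpha)$.

Suppose that there is an independent set of size $k$. Let its members always send at rate $1$, and the other sources at rate $0$. From the empty state, this earns $4k-3k-(k-\frac12)=\frac12$ per stage. Thus $J^*(0)\ge1/(2(1-\alpha))>J^+(0)$.

Suppose that there is no such set. We claim that, at any state, a control that causes overflow has a negative reward for that stage. There are three cases, according to which buffers are full after the step.

1. The hub is not full. Then $\sum_vx_v<2\eta$, so the utility is below $\frac14$, while the overflowing link costs at least $\frac12$.
2. The hub and some edge link are full. Then the penalty exceeds $4n$, which bounds the utility.
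3. The hub is full and no edge link is full. Then $x_u+x_v<1+\eta$ on every edge, so the vertices with $x_v>0.6$ are independent and number at most $k-1$. A source with $x_v\ge2\eta$ fills its private buffer. Its utility less that penalty is at most $1$, and is negative if $x_v\le0.6$. Any other source earns at most $10\eta$. The reward is therefore at most $(k-1)+10n\eta-(k-\frac12)<0$.

The control $x=0$ shows that $V(b)\ge\alpha V(0)$, and $V$ is nonincreasing. By the claim, a control that causes overflow gives a value below $\alpha V(0)$ in (3) with $J=V$. Hence $J^*=V$, and Theorem 3.1(ii) gives $J^*=J^+$.

Thus $u^+$ is optimal exactly when there is no independent set of size $k$. The values of $J^*(0)$ in the two cases differ by a factor of at least $1/(10\eta)$, which exceeds any given constant for small $\eta$. □

## V. Conclusions and Open Problems

We have found the weakest link-by-link conditions under which draining all buffers at full speed solves the discounted flow control problem. One condition makes overflow unprofitable, and the other makes a delay in draining unprofitable. When only the first holds, the optimal policy still decreases the static dual function and converges to the static optimum. When the first is dropped, the problem is hard in general.

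Some questions are not settled here. The optimal prices are subgradients of $G$, which in general couples the links, so $u^\circ$ is not a decentralized law. We have not proved convergence of the decentralized price iteration proposed in [4]. The exact criterion (9) is established only for $B\le d$. Finally, it would be useful to know what replaces (C1) and (C2) in the presence of propagation delays or random capacities.
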